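# Settling the Minimax Regret of Linear Contextual Bandits with Oblivious Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear contextual bandits are a standard model of sequential decision-making with side information. With $d$ features, $K$ arms, $T$ rounds and contexts fixed in advance, the best known upper and lower bounds differ by a power of $\log\log(KT)$, even for long horizons. This work closes the gap and determines the minimax regret up to absolute constants for all $d\ge2$, $K\ge2$ and $T\ge1$. For $T\ge d^3$, the rate is $\Theta(\sqrt{dT\log T\cdot\min\{d,\log K\}})$. For shorter horizons both logarithms shrink, in a way governed by the ratio $KT/d^2$. The upper bound is attained by a polynomial-time design, termed LayerIGW, which runs layers of inverse gap weighting in parallel on disjoint random subsets of the rounds. The lower bound hides words of a low-coherence code at several scales.

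## 1 Introduction

In a linear contextual bandit (Abe & Long, 1999; Auer, 2002), a learner repeatedly chooses among $K$ arms whose mean rewards are linear in their $d$-dimensional features. In the classical version, the features are arbitrary but fixed before the interaction. Auer (2002) and Chu et al. (2011) obtained regret $O(\sqrt{dT\log^3(KT)})$. Li et al. (2019) improved this to $\sqrt{dT\log T\log K}\cdot\mathrm{poly}(\log\log(KT))$ and showed that both logarithms are needed for long horizons.

However, the order of the minimax regret has remained open. Existing designs eliminate arms layer by layer, and they widen their confidence intervals by iterated logarithms so that the best arm survives all layers. Moreover, the long-horizon rate cannot be correct for every horizon, since regret $O(\sqrt K\,T^{3/4})$ is possible in any dimension (Abe & Long, 1999).

This work resolves both issues. Its contributions are as follows.

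- **The exact long-horizon rate.** LayerIGW has regret $O(\sqrt{dT\log T\log K})$, which closes the gap left by Li et al. (2019).
- **One guarantee for all parameters.** A single recursive inequality gives the optimal upper bound for every $(d,K,T)$. In particular, for $d^2/K\le T\le d^2$, the factor $\log K$ improves to $\log(e+KT/d^2)$.
- **A matching lower bound.** One construction shows that the upper bound is tight up to an absolute constant everywhere.

**Key related works.** Reductions to online regression already give the exact long-horizon order for bounded rewards at two extremes: $K=O(1)$ (Foster & Rakhlin, 2020) and $\log K=\Omega(d)$ (Foster et al., 2020). To our knowledge, Li et al. (2019) have the best general bound in between. Adaptively chosen contexts form a harder problem, with long-horizon rate $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ (Jin, 2026). The techniques that we borrow are credited in Remarks 3.1 and 5.3.

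## 2 Linear Contextual Bandits

This section states the problem, reviews the known bounds, and gives the main result.

### 2.1 Problem Formulation

**Instances.** An instance consists of a parameter $\theta\in\mathbb R^d$ and features $x_{t,a}\in\mathbb R^d$ for $t\in[T]$ and $a\in[K]$. All of them have Euclidean norm at most one and are fixed in advance. Features may repeat.

In round $t$, the learner sees $(x_{t,a})_{a\in[K]}$, selects $a_t$, and receives
$$y_t=\langle\theta,x_{t,a_t}\rangle+\xi_{t,a_t}.$$
The noise vectors $\xi_t=(\xi_{t,a})_a$ are independent across rounds, and each coordinate is $1$-sub-Gaussian. Here $X$ is called $s$-sub-Gaussian if $\mathbb Ee^{\alpha X}\le e^{s\alpha^2/2}$ for all real $\alpha$.

**Regret.** The learner knows $(d,K,T)$ and incurs
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\langle\theta,x_{t,a}\rangle-\langle\theta,x_{t,a_t}\rangle\Big].$$
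The minimax regret $R^*(d,K,T)$ is the infimum over learners of the supremum over instances and noise laws. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants, and logarithms are natural unless a base is shown.

### 2.2 The Current Gap and Its Resolution

The lower bound of Li et al. (2019) has order $\sqrt{dT\log K\log(T/d)}$. It is stated for $K\le2^{d/2}$ and $T\ge d(\log_2K)^{1+\epsilon}$. Under the unit-norm constraints it cannot hold on that entire range: for $K=2$ and $T=d^{3/2}$, it exceeds the upper bound $O(T^{3/4})$. We therefore prove both directions from scratch.

**Theorem 2.1.** *Let $d\ge2$, $K\ge2$ and $T\ge1$, and define*
$$\rho=\frac{KT}{d^2},\qquad H=\min\big\{d,\ \log(e+\min\{K,\rho\})\big\},\qquad J=\log\Big(e+\min\Big\{\rho,\frac T{dH}\Big\}\Big).$$
*Then*
$$R^*(d,K,T)\asymp\min\Big\{T,\ K^{1/4}T^{3/4},\ \sqrt{dT\,HJ}\Big\}.$$
*The upper bound is attained in time polynomial in $(d,K,T)$. The lower bound holds with standard Gaussian noise.*

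Table 1 lists some special cases. Its last row follows by replacing each action set with a $1/T$-net and taking $K$ large.

**Table 1: Special cases of Theorem 2.1.**

| Regime | Order of the minimax regret |
|---|---|
| $T\ge d^3$ and $K\le 2^d$ | $\sqrt{dT\log T\log K}$ |
| $K\le d$ and $d^2/K\le T\le d^2$ | $\sqrt{dT}\,\log(e+KT/d^2)$ |
| $K\le T\le d^2/K$ | $K^{1/4}T^{3/4}$, the lower bound of Abe & Long (1999) |
| Arbitrary compact action sets | $\min\{T,\ d\sqrt{T\log(e+T/d^2)}\}$ |

## 3 LayerIGW: Parallel Layers of Inverse Gap Weighting

We first introduce the two building blocks of LayerIGW and then describe one round of it.

### 3.1 Building Blocks

**Ridge units.** A ridge unit with regularizer $\lambda\ge1$ proposes an arm in every round. It receives the reward only in the rounds in which it is *active*. Let $z_t$ be the feature of its proposal if it is active in round $t$, and let $z_t=0$ otherwise. Its prediction and its variance at $x$ are
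$$x^\top V_t^{-1}\sum_{s<t}z_sy_s\qquad\text{and}\qquad\sigma_t^2(x)=x^\top V_t^{-1}x,\qquad\text{where } V_t=\lambda I+\sum_{s<t}z_sz_s^\top.$$
We write $\Gamma(\lambda)=d\log(1+T/(d\lambda))$ and note that $\Gamma(\lambda)\le T/\lambda$.

**Calls.** A call $\mathrm{LayerIGW}(k,q)$ receives a *menu* $A\subseteq[K]$ of $k\ge2$ arms in each round and proposes one of them. Its *budget* $q\in(0,1]$ is the probability that it controls a round.

Each menu size $k$ has two parameters: a regularizer $\lambda\ge1$, and an integer shortlist size $m$ with $1\le m<k$ and $m\le T$. They determine
$$h=\begin{cases}\min\{d,\log(3k)\},&m=1,\\ \log(3k/m),&m>1,\end{cases}$$
and, with $C_0=2^{25}$, the recursively defined complexity
$$D_k=\lambda\min\{k,\Gamma(\lambda)\}+h\,\Gamma(\lambda)+\mathbf 1\{m>1\}\big(h\sqrt{mT}+C_0D_m\big).\tag{1}$$
The call has $L$ layers, where
$$\varepsilon_\ell=2^{-\ell},\qquad q_\ell=\frac{160^2D_k}{T\varepsilon_{\ell-1}^2},\qquad L=\#\{\ell\ge1:6q_\ell\le q\}.$$

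If $m=1$, each layer has one component, a *main unit* with regularizer $\lambda$. If $m>1$, each layer has three further components: a *patch unit*, an inner call $\mathrm{LayerIGW}(m,q_\ell)$, and a *value unit*. The patch and value units have regularizer $\lambda'=\sqrt{T/m}\ge1$. All components persist across rounds.

### 3.2 Algorithm Design

**Algorithm 1: one round of $\mathrm{LayerIGW}(k,q)$ on menu $A$.** Ties are broken by index, and all draws use fresh randomness.

1. Set the estimated gaps $\hat g^0\equiv0$. Let the default arm $c^0$ be the first arm of $A$.
2. For $\ell=1,\dots,L$:
   - Set the weights
   $$w(a)=\frac{\varepsilon_{\ell-1}}{\varepsilon_{\ell-1}+\hat g^{\ell-1}(a)}.$$
   To *probe* a set means to draw $a$ uniformly from it, and then to propose $a$ with probability $w(a)$ and $c^{\ell-1}$ otherwise.
   - Let $W$ be the $m$ arms with the largest $w(a)\sigma_t^2(x_{t,a})$, using the main unit's variances. The main unit probes $A$ or $W$, each with probability $1/2$. Let $f(a)$ be its prediction for arm $a$.
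   - If $m=1$, set $c^\ell=\arg\max_af(a)$ and $v=f(c^\ell)$.
   - If $m>1$, do the following in order.
     - The patch unit probes $W$, and its predictions overwrite $f$ on $W$.
     - Let $B$ be the $m$ arms with the largest $f(a)$. Let $c^\ell$ be the proposal of the inner call on menu $B$.
     - The value unit proposes $c^\ell$. Let $v$ be its prediction for $c^\ell$.
   - Set $\hat g^\ell(a)=(v-f(a))_+$.
3. Draw a *selector* that points to each component of layer $\ell$ with probability $q_\ell/q$, and return that component's proposal. With the remaining probability, return $c^L$.

Step 3 is well defined, because $4\sum_{\ell\le L}q_\ell\le16q_L/3\le q$ when $L\ge1$.

The learner runs $\mathrm{LayerIGW}(K,1)$ on the menu $[K]$ and plays its proposal. It then follows the selectors from this outermost call inward. If they lead to a ridge unit, that unit alone is active. Otherwise the reward is discarded.

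The activation events of different units are disjoint. Each has probability at least $1/T$, since $D_k\ge\log2$. Hence there are at most $T$ units, and the running time is polynomial. When $m=1$, there are only $O(\log T)$ units.

The simple case $m=1$ already gives the long-horizon rate. An error in one layer only lowers an arm's weight, and the next layer contracts that error, so no union bound over layers or rounds is needed. The case $m>1$ also avoids the union bound over all $k$ arms. It leaves the final choice among $m$ arms to an inner call with fresh data.

**Remark 3.1.** Inverse gap weighting is due to Abe & Long (1999), and layers with disjoint data are due to Auer (2002). The inductive comparison of true and estimated gaps comes from Agarwal et al. (2014) and Simchi-Levi & Xu (2022). Shi et al. (2024) showed that it needs only an in-expectation bound on an error summed over heterogeneous agents. Lemma A.2 is an induction of this kind, with the sum taken over rounds. Shortlisting to avoid a union bound is the principle of median elimination (Even-Dar et al., 2006). Treating ridge bias and noise separately under a change of sampling distribution also appears in Ma et al. (2023).

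## 4 Theoretical Guarantees: One Recursion for All Regimes

### 4.1 A General Guarantee

**Theorem 4.1.** *For every admissible choice of parameters, LayerIGW satisfies*
$$\mathrm{Reg}(T)\le\sqrt{C_0D_KT}.$$

In Eqn. (1), the first term is the cost of the ridge bias and the second is the cost of the noise. The third is the cost of choosing from the shortlist. A larger $\lambda$ lowers the logarithm in $\Gamma(\lambda)$, and a larger $m$ lowers the logarithm in $h$. The proof is in Appendix A.

### 4.2 Some Concrete Parameter Choices

Taking $\lambda=m=1$ gives $D_K\le2h\Gamma(1)$, and hence the following result.

**Corollary 4.2 (Long Horizons).** *With $\lambda=m=1$,*
$$\mathrm{Reg}(T)\lesssim\sqrt{dT\log(1+T/d)\min\{d,\log K\}}.$$

For shorter horizons, we need inner calls whose cost does not depend on $d$.

**Lemma 4.3 (Inner Calls).** *The parameters can be chosen so that $D_k\lesssim\sqrt{kT}$ for all $2\le k\le T$.*

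A shortlist of about $d^2/T$ arms therefore has complexity $O(d)$. Using such a shortlist in the outermost call gives the upper half of Theorem 2.1.

**Corollary 4.4 (All Horizons).** *The parameters can be chosen so that*
$$\mathrm{Reg}(T)\lesssim\min\{T,\ K^{1/4}T^{3/4},\ \sqrt{dTHJ}\}.$$

Both statements are proved in Appendix B.

## 5 Lower Bounds: Hidden Codewords at Several Scales

The usual hypercube instance has coordinates of size $\sqrt{d/T}$, so it violates $\|\theta\|\le1$ when $T\ll d^2$. We instead split $n$ coordinates into blocks of dimension about $P$ and hide codewords in each block. Larger blocks need less norm, which leaves room for more scales. The price is that $\log K$ is reduced to $\log(eK/P)$.

**Theorem 5.1.** *Let $d,K\ge2$. For all real numbers $P,n,\eta$ with*
$$1\le P\le n\le d,\qquad P\le K,\qquad 0<\eta\le\min\{P,\log(eK/P)\},$$
*it holds that*
$$R^*(d,K,T)\gtrsim\sqrt{nT\eta\,\log\Big(1+\frac{PT}{n^2\eta}\Big)}.$$

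Choosing the three parameters gives the lower half of Theorem 2.1.

**Corollary 5.2.** *It holds that $R^*(d,K,T)\gtrsim\min\{T,\ K^{1/4}T^{3/4},\ \sqrt{dTHJ}\}$.*

The proofs are in Appendix C.

**Remark 5.3.** Li et al. (2019) introduced features of geometrically growing length to gain a factor $\sqrt{\log T}$. Abe & Long (1999) saved norm by hiding one good arm per context, and product constructions are standard (Dani et al., 2008). The code that we use is that of DeVore (2007). It lets us keep a logarithm of the number of arms while saving norm.

## 6 Conclusions

This work determined the minimax regret of linear contextual bandits with oblivious contexts, up to absolute constants, for all $d\ge2$, $K\ge2$ and $T\ge1$. The upper bound concerns expected regret with a known horizon, and its constants are large. It would be valuable to obtain practical constants and the sharp dependence on the confidence level in a high-probability bound.

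## A Proofs for Section 4.1

### A.1 Notations

Fix a call $\mathrm{LayerIGW}(k,q)$ anywhere in the recursion. Its menus are random if it is an inner call. We usually drop the index $t$ and write
$$\overline{\mathbb E}[X]=\frac1T\sum_{t=1}^T\mathbb E[X_t].$$
Let $\mu(a)=\langle\theta,x_{t,a}\rangle$, let $a^*$ be the best arm of the call's menu, and let $g(a)=\mu(a^*)-\mu(a)\in[0,2]$. We prove that the proposal $c$ of every call satisfies
$$\overline{\mathbb E}[g(c)]\le\sqrt{C_0D_k/(qT)}.\tag{2}$$

For a nonnegative function $u$ on the menu, define
$$\|u\|_*=\max\Big\{u(a^*),\ \max_{|U|=m}\frac1m\sum_{a\in U}u(a)\Big\}.$$
This functional is monotone, subadditive and positively homogeneous, and $\|1\|_*=1$. It dominates the average of $u$ over any set of at least $m$ arms. For $m=1$, it is the maximum of $u$.

Let $\delta^\ell(a)=\big(|\hat g^\ell(a)-g(a)|-g(a)/2\big)_+$, so that
$$\tfrac12g-\delta^\ell\le\hat g^\ell\le\tfrac32g+\delta^\ell.\tag{3}$$

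For a ridge unit with regularizer $\lambda$, the prediction error at $x$ is $b_t(x)+\nu_t(x)$, where
$$b_t(x)=-\lambda x^\top V_t^{-1}\theta,\qquad \nu_t(x)=x^\top V_t^{-1}\zeta_t,\qquad\zeta_t=\sum_{s<t}z_s\xi_{s,a_s}.$$
We abbreviate $b(a)=b_t(x_{t,a})$, and likewise for $\nu$ and $\sigma^2$.

### A.2 Proof of Theorem 4.1

The first lemma bounds the weighted error of one layer.

**Lemma A.1.** *Fix $\ell\in[L]$ and put $\varepsilon=\varepsilon_{\ell-1}$. Let $Z(a)=w(a)(f(a)-\mu(a))^2$, where $f$ is the final estimate of the layer. Then*
$$\overline{\mathbb E}\|Z\|_*\le\varepsilon^2/800.$$
*If $m>1$, then also $\overline{\mathbb E}|v-\mu(c^\ell)|\le\varepsilon/8$.*

*Proof.* Put $\Gamma=\Gamma(\lambda)$ and $n=q_\ell T\le T$, so that $D_k/n=\varepsilon^2/160^2$.

*Main unit.* Let $s$ be the average of $w\sigma^2$ over $W$. The unit proposes $a$ with probability at least
$$w(a)\Big(\frac1{2k}+\frac{\mathbf 1\{a\in W\}}{2m}\Big).$$
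Lemmas A.3 and A.4(a) therefore give
$$\overline{\mathbb E}\Big[\sum_aw(a)b(a)^2\Big]\le\frac{4k\lambda}n,\qquad\overline{\mathbb E}[s]\le\frac{4\Gamma}n.$$

Let $O$ be the set of arms on which this unit's prediction is kept. Thus $O=A$ if $m=1$, and $O=A\setminus W$ otherwise. In both cases $w\sigma^2\le s$ on $O$. Since $b^2\le\lambda\sigma^2$, it follows that
$$\overline{\mathbb E}\Big[\max_{a\in O}w(a)b(a)^2\Big]\le\frac{4\lambda\min\{k,\Gamma\}}n.$$

Now condition on the unit's $\sigma$-field $\mathcal G$ from Lemma A.4(b). For $a\in O$, the variable $\sqrt{w(a)}\,\nu(a)$ is $s$-sub-Gaussian. Lemma A.5 gives
$$\mathbb E\big[\|w\nu^2\mathbf 1_O\|_*\mid\mathcal G\big]\le4s\log(3k/m).$$
By Cauchy–Schwarz, $w\nu^2\le s\,\zeta_t^\top V_t^{-1}\zeta_t$ on $O$, so this conditional expectation is also at most $sd$. In either case of the definition of $h$, it is at most $4sh$. Using $(b+\nu)^2\le2b^2+2\nu^2$, we obtain
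$$\overline{\mathbb E}\|Z\mathbf 1_O\|_*\le\frac{8\lambda\min\{k,\Gamma\}+32h\Gamma}n.$$

*Patch unit ($m>1$).* This unit proposes each $a\in W$ with probability at least $w(a)/m$. Its bias therefore satisfies
$$\overline{\mathbb E}\Big[\sum_{a\in W}w(a)b(a)^2\Big]\le\frac{2m\lambda'}n=\frac{2\sqrt{mT}}n.$$
Its variances are at most $1/\lambda'\le\sqrt{mT}/n$. Lemmas A.4(b) and A.5 then give
$$\overline{\mathbb E}\|Z\mathbf 1_W\|_*\le(4+8h)\sqrt{mT}/n.$$

Since $h\ge1$, adding the bounds gives $\overline{\mathbb E}\|Z\|_*\le32D_k/n=\varepsilon^2/800$.

*Value unit ($m>1$).* This unit always proposes $c^\ell$. Lemmas A.3 and A.4 give
$$\overline{\mathbb E}\big[(v-\mu(c^\ell))^2\big]\le\frac{4\lambda'}n+\frac2{\lambda'}\le\frac{6\sqrt{mT}}n\le\frac{6\varepsilon^2}{160^2}.$$
Jensen's inequality completes the proof. ∎

The next lemma shows that each layer halves the error bound of the previous one.

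**Lemma A.2.** *Suppose that the inner calls, if any, satisfy Eqn. (2). Then for $0\le\ell\le L$,*
$$\overline{\mathbb E}\|\delta^\ell\|_*\le\varepsilon_\ell,\qquad\overline{\mathbb E}[g(c^\ell)]\le2\varepsilon_\ell.$$

*Proof.* For $\ell=0$, we have $\delta^0=g/2\le1$ and $g\le2$. Assume the claim for $\ell-1$, and put $\varepsilon=\varepsilon_{\ell-1}$. The AM–GM inequality and Eqn. (3) give, for every arm,
$$|f-\mu|=\sqrt{(\varepsilon+\hat g^{\ell-1})\frac Z\varepsilon}\le\frac{\varepsilon+\hat g^{\ell-1}}{80}+\frac{20Z}\varepsilon\le\frac g2+u,\tag{4}$$
where
$$u=\frac{\varepsilon+\delta^{\ell-1}}{80}+\frac{20Z}\varepsilon.$$
By the induction hypothesis and Lemma A.1,
$$\overline{\mathbb E}\|u\|_*\le\varepsilon/40+\varepsilon/40=\varepsilon/20.$$

*The default arm.* If $m=1$, put $B=\{c^\ell\}$. If $a^*\notin B$, then every $a\in B$ has $f(a)\ge f(a^*)$, so Eqn. (4) gives $g(a)\le2u(a)+2u(a^*)$. Averaging over $B$ yields
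$$\min_{a\in B}g(a)\le4\|u\|_*.$$
This also holds if $a^*\in B$.

Let $r=g(c^\ell)-\min_{a\in B}g(a)$. If $m=1$, then $r=0$. Otherwise, Eqn. (2) for the inner call and $C_0D_m\le D_k$ give
$$\overline{\mathbb E}[r]\le\sqrt{C_0D_m/(q_\ell T)}\le\varepsilon/160.$$
Hence
$$\overline{\mathbb E}[g(c^\ell)]\le\varepsilon/5+\varepsilon/160\le\varepsilon/4\le2\varepsilon_\ell.$$

*The estimated gaps.* The positive part is $1$-Lipschitz, so Eqn. (4) gives
$$\delta^\ell(a)\le u(a)+|v-\mu(a^*)|.$$
If $m=1$, then $v=\max_af(a)$, and Eqn. (4) gives $-u(a^*)\le v-\mu(a^*)\le u(c^\ell)$. Thus $\overline{\mathbb E}\|\delta^\ell\|_*\le\varepsilon/10$.

If $m>1$, then $|v-\mu(a^*)|\le g(c^\ell)+|v-\mu(c^\ell)|$. Thus
$$\overline{\mathbb E}\|\delta^\ell\|_*\le\varepsilon/20+\varepsilon/4+\varepsilon/8.$$
Both bounds are at most $\varepsilon/2=\varepsilon_\ell$. ∎

With these lemmas, we can prove the theorem.

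*Proof of Theorem 4.1.* We prove Eqn. (2) for all calls by induction on $k$. Inner calls have smaller menus, so Lemma A.2 applies.

In layer $\ell$, Eqn. (3) and the bounds $w\hat g^{\ell-1}\le\varepsilon_{\ell-1}$ and $w\le1$ give
$$wg\le2\varepsilon_{\ell-1}+2\delta^{\ell-1}.$$
Every probed set has at least $m$ arms. The conditional mean gap of a probe is therefore at most
$$2\varepsilon_{\ell-1}+2\|\delta^{\ell-1}\|_*+g(c^{\ell-1}).$$
Under $\overline{\mathbb E}$, the proposals of the main and patch units thus have gap at most $6\varepsilon_{\ell-1}$ each. The inner call and the value unit both propose $c^\ell$, whose gap under $\overline{\mathbb E}$ is at most $\varepsilon_{\ell-1}$.

The selector is independent of the current proposals. Also, $q_\ell\varepsilon_{\ell-1}$ doubles with $\ell$, and $6q_L\le q$ if $L\ge1$. Hence
$$\overline{\mathbb E}[g(c)]\le\frac{14}q\sum_{\ell=1}^Lq_\ell\varepsilon_{\ell-1}+2\varepsilon_L\le\Big(\frac{28}3+2\Big)\varepsilon_L\le12\varepsilon_L.$$
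Finally, $6q_{L+1}>q$ gives $\varepsilon_L^2<6\cdot160^2D_k/(qT)$. Since $144\cdot6\cdot160^2\le C_0$, Eqn. (2) follows. The theorem is Eqn. (2) for the outermost call. ∎

### A.3 Supporting Lemmas

**Lemma A.3.** *For a ridge unit with regularizer $\lambda\ge1$, and for $\|x\|\le1$, it always holds that*
$$\sigma_t^2(x)\le\frac1\lambda,\qquad b_t(x)^2\le\lambda\sigma_t^2(x),\qquad\sum_tb_t(z_t)^2\le2\lambda,\qquad\sum_t\sigma_t^2(z_t)\le2\Gamma(\lambda).$$

*Proof.* The first two bounds follow from $V_t\succeq\lambda I$ and Cauchy–Schwarz. By the Sherman–Morrison formula,
$$\theta^\top V_t^{-1}\theta-\theta^\top V_{t+1}^{-1}\theta=\frac{(z_t^\top V_t^{-1}\theta)^2}{1+\sigma_t^2(z_t)}\ge\frac{b_t(z_t)^2}{2\lambda^2}.$$
The left side sums to at most $1/\lambda$, which gives the third bound. For the fourth, use $y\le2\log(1+y)$ on $[0,1]$ and
$$\sum_t\log(1+\sigma_t^2(z_t))=\log\det(V_{T+1}/\lambda)\le\Gamma(\lambda).$$
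The last step is the AM–GM inequality for the eigenvalues. ∎

**Lemma A.4.** *Consider a ridge unit in layer $\ell$ of any call.*

*(a) If it proposes arm $p_t$ in round $t$, then $\mathbb E F_t(z_t)=q_\ell\,\mathbb EF_t(x_{t,p_t})$ for $F_t\in\{b_t^2,\sigma_t^2\}$.*

*(b) There is a $\sigma$-field $\mathcal G$ with respect to which the menu, $a^*$, $w$, $W$, $p_t$ and $z_t$ are measurable in all rounds, and which has the following property. Given $\mathcal G$, the variable $\nu_t(x)$ is $\sigma_t^2(x)$-sub-Gaussian for every $\mathcal G$-measurable $x$, and $\zeta_t^\top V_t^{-1}\zeta_t$ has mean at most $d$.*

*Proof.* (a) The unit is active exactly when the selectors of all calls that contain it point towards it. These selectors are drawn after its proposal, independently of everything computed so far. Their probabilities are ratios of budgets whose product is $q_\ell$. Finally, $F_t(0)=0$.

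(b) Order all ridge units by their order of evaluation, which is the same in every round. Let $\omega$ collect the algorithm's random seeds for all rounds. It is independent of the noise and determines which unit is active in each round. Let $\mathcal G$ be generated by $\omega$ and by the variables
$$\xi_t\mathbf 1\{\text{an earlier unit is active in round }t\},\qquad t\in[T].$$

The features are fixed. A unit's proposals depend only on $\omega$, on outputs of earlier units, and on its own variances. They never depend on its own rewards or on those of later units. Induction over the units, and over $t$ within each unit, gives the measurability claim.

The unit's active rounds are disjoint from those of earlier units. Given $\mathcal G$, the noises that it receives are therefore independent and $1$-sub-Gaussian. The two remaining claims follow from
$$\sum_{s<t}(x^\top V_t^{-1}z_s)^2\le\sigma_t^2(x),\qquad\sum_{s<t}z_s^\top V_t^{-1}z_s\le d.\qquad∎$$

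**Lemma A.5.** *Fix a menu of $k$ arms and an arm $a^*$ in it. If the variables $X(a)$ are $s$-sub-Gaussian, with arbitrary dependence, then $\mathbb E\|X^2\|_*\le4s\log(3k/m)$.*

*Proof.* We may assume $s>0$. Put $Y=X^2/(4s)$. For an independent standard Gaussian $G$,
$$\mathbb Ee^{Y(a)}=\mathbb Ee^{GX(a)/\sqrt{2s}}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
By convexity, $e^{\|Y\|_*}\le e^{Y(a^*)}+m^{-1}\sum_ae^{Y(a)}$. Jensen's inequality gives
$$\mathbb E\|Y\|_*\le\log\big(\sqrt2(1+k/m)\big)\le\log(3k/m).\qquad∎$$

## B Proofs for Section 4.2

### B.1 Proof of Lemma 4.3

Let $\kappa=4C_0^2$ and $C_1=2+4\log(6\kappa)$. For $2\le k\le T$, take $\lambda=\sqrt{T/k}\ge1$. Then $k\lambda=\sqrt{kT}$ and $\Gamma(\lambda)\le\sqrt{kT}$.

Take $m=1$ if $k<2\kappa$, and $m=\lfloor k/\kappa\rfloor$ otherwise. In both cases $h\le\log(6\kappa)$.

We show that $D_k\le C_1\sqrt{kT}$ by induction on $k$. If $m>1$, the induction hypothesis gives
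$$C_0D_m\le C_0C_1\sqrt{kT/\kappa}=\tfrac12C_1\sqrt{kT}.$$
In both cases, Eqn. (1) then yields
$$D_k\le\big(1+2\log(6\kappa)+\tfrac12C_1\big)\sqrt{kT}=C_1\sqrt{kT}.\qquad∎$$

### B.2 Proof of Corollary 4.4

Every learner has regret at most $2T$. For $K\le T$, Lemma 4.3 and Theorem 4.1 give regret $O(K^{1/4}T^{3/4})$. For $K>T$, this term exceeds $T$.

It remains to attain the third term. Since $H,J\ge1$, that term is at least $T$ if $d>T$, and at least $K^{1/4}T^{3/4}$ if $\rho\le1$. We may therefore assume that $d\le T$ and $\rho>1$.

For the outermost call, take $\lambda=\max\{d/K,H\}\ge1$. Then
$$\Gamma(\lambda)=d\log\Big(1+\min\Big\{\rho,\frac T{dH}\Big\}\Big)\le dJ,\qquad\lambda\min\{K,\Gamma(\lambda)\}\le d+dHJ.$$

- If $d^2<2T$ or $H=d$, take $m=1$. Then $h\lesssim H$. Indeed, in the first case $\min\{K,\rho\}\ge K/2$, and in the second $h\le d=H$.
- Otherwise, take $m=\lfloor d^2/T\rfloor$. Then $2\le m<K$ and $m\le T$. Here $H=\log(e+\rho)$, so $h\le\log(6\rho)\lesssim H$. Use the parameters of Lemma 4.3 for all inner calls. Then $D_m\lesssim\sqrt{mT}\le d$.

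In both cases $D_K\lesssim dHJ$, and Theorem 4.1 applies. ∎

## C Proofs for Section 5

### C.1 Hard Codes

Let $\mathcal C\subset\mathbb R^M$ be a set of $N$ unit vectors, and consider the following game. A word $\phi$ is drawn uniformly from $\mathcal C$, and amplitudes $\alpha_t$ are fixed for finitely many rounds. A possibly randomized player adaptively chooses $u_t\in\mathcal C$ and observes $\alpha_t\langle u_t,\phi\rangle$ plus independent standard Gaussian noise. It then outputs $\hat u\in\mathcal C$.

We call $\mathcal C$ *$\mathcal E$-hard* if $\mathbb E\langle\hat u,\phi\rangle\le1/2$ for every player whenever $\sum_t\alpha_t^2\le\mathcal E$.

**Lemma C.1.** *(a) The code $\{-1,1\}\subset\mathbb R$ is $\frac14$-hard.*

*(b) If $M$ is a power of $4$ and $256M\le N\le M^{3/2}$, then there is an $\mathcal E$-hard code of $N$ words in $\mathbb R^M$ with $\mathcal E=\frac M{32}\log(N/M)$.*

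*Proof.* (a) The two transcript laws have KL divergence $2\sum_t\alpha_t^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. This distance bounds $\mathbb E[\hat u\phi]$.

(b) Let $\mathbb F$ be the field with $\sqrt M$ elements, and index the coordinates by $\mathbb F^2$. Choose $N$ of the $M^{3/2}$ polynomials of degree at most two over $\mathbb F$. The words are the normalized indicator vectors of their graphs. Two distinct graphs share at most two points, so distinct words have inner product in $[0,2/\sqrt M]$.

Put $\beta=\frac18\log(N/M)$, so that $\mathcal E=M\beta/4$. Let $\mathbb P_\phi$ be the law of the game with word $\phi$, and let $\mathbb P_0$ be its law when all observations are pure noise. Define the event
$$F_\phi=\{\hat u=\phi\}\cup\Big\{\sum_t\alpha_t^2\mathbf 1\{u_t=\phi\}>\beta\Big\}.$$
Write $p=N^{-1}\sum_\phi\mathbb P_\phi(F_\phi)$ and $p_0=N^{-1}\sum_\phi\mathbb P_0(F_\phi)$. Every transcript belongs to at most $1+\mathcal E/\beta\le M$ of these events, so $p_0\le M/N$.

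For a fixed $\phi$, stop the transcript at the first query that makes the running sum in $F_\phi$ exceed $\beta$, before that query is answered. The stopped transcript, together with the player's seed, determines $F_\phi$. By the chain rule, the KL divergence of its law under $\mathbb P_\phi$ from its law under $\mathbb P_0$ is at most
$$\tfrac12\big(\beta+4\mathcal E/M\big)=\beta.$$
Data processing and joint convexity of the binary KL divergence give
$$\beta\ge\mathrm{kl}(p,p_0)\ge p\log(N/M)-\log2.$$
Since $N/M\ge2^8$, we obtain $p\le1/4$. The assumptions force $\sqrt M\ge256$, so
$$\mathbb E\langle\hat u,\phi\rangle\le\tfrac14+2/\sqrt M\le\tfrac12.\qquad∎$$

### C.2 Proof of Theorem 5.1

The first lemma turns a hard code into a bandit instance with $S$ blocks, $r$ words per block and $j$ scales.

**Lemma C.2.** *Let $\mathcal C\subset\mathbb R^M$ be an $\mathcal E$-hard code of $N$ words. If $r,S,j$ are positive integers with $N^r\le K$ and $SrM\le d-1$, then*
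$$R^*(d,K,T)\ge\frac1{20}\min\Big\{r\sqrt{\mathcal ESjT},\ \frac{8^{-j}T}{\sqrt S}\Big\}.$$

*Proof.* First assume that $Sj\le T$, and put
$$\tau=\Big\lfloor\frac T{Sj}\Big\rfloor,\qquad\Delta=\min\Big\{\sqrt{\frac{r\mathcal ESj}T},\ \frac{8^{-j}}{\sqrt{Sr}}\Big\}.$$

*The instance.* Use one offset coordinate and $S$ blocks of $rM$ coordinates, and set all other coordinates to zero. Draw $\phi_1,\dots,\phi_j$ independently and uniformly from $\mathcal C^{Sr}$. Write $\phi_{i,s}\in\mathcal C^r$ for block $s$ of $\phi_i$. Define
$$\psi_i=\Delta\sum_{i'=1}^i8^{j-i'}\phi_{i'}\quad(0\le i\le j),\qquad\theta=(\tfrac12,\psi_j).$$
Then $\|\psi_i\|\le\Delta\sqrt{Sr}\,8^j/7\le1/7$, so $\|\theta\|\le1$.

The rounds form stages $i=1,\dots,j$. In stage $i$, each block $s$ is presented for $\tau$ rounds. Its arms are indexed by $u\in\mathcal C^r$, placed in block $s$, and have features
$$x=\big(-2\langle x',\psi_{i-1}\rangle,\ x'\big),\qquad x'=\frac{8^{i-j}}{2\sqrt r}\,u.$$
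Since $\|x'\|\le1/2$, we have $\|x\|\le1$. Arms are duplicated to reach $K$, and leftover rounds have zero features. The whole instance is fixed before the interaction.

The offset cancels the earlier scales, so the mean reward of arm $u$ is
$$\frac\Delta{2\sqrt r}\sum_{i'=i}^j8^{i-i'}\langle u,\phi_{i',s}\rangle.\tag{5}$$

*The regret.* Fix a round of stage $i$ and block $s$, and fix one of the $r$ words of $\phi_{i,s}$. Condition on all other words of the instance. The features in stages $1,\dots,i$ do not depend on the fixed word. In stage $i''\le i$, the word enters the rewards of block $s$ with amplitude $\Delta8^{i''-i}/(2\sqrt r)$, and it does not enter the other blocks. The squared amplitudes sum to at most
$$\frac{64}{63}\cdot\frac{\tau\Delta^2}{4r}\le\mathcal E.$$
A player of the game in Appendix C.1 can therefore simulate the learner up to this round. It then outputs the corresponding word of the learner's arm $\hat u$. Hardness, summed over the $r$ words, gives
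$$\mathbb E\langle\hat u,\phi_{i,s}\rangle\le r/2.$$

The arm $u=\phi_{i,s}$ has inner product $r$ with $\phi_{i,s}$. For any arm, the terms with $i'>i$ contribute at most $r/7$ in absolute value to the sum in Eqn. (5). The expected regret of the round is thus at least
$$\frac\Delta{2\sqrt r}\Big(r-\frac r2-\frac{2r}7\Big)=\frac3{28}\Delta\sqrt r.$$
There are $Sj\tau\ge T/2$ such rounds. Some realization of the instance therefore has regret at least $\Delta\sqrt r\,T/20$, which is the claim.

Finally, suppose that $Sj>T$. Then the claimed bound is at most $8^{-j}\sqrt{jT}/20\le\sqrt T/160$. The case already proved, with the code $\{-1,1\}$ and $r=S=j=1$, gives $R^*\ge\sqrt T/160$. ∎

The second lemma supplies a suitable code for every block dimension.

**Lemma C.3.** *For every real $P\in[1,K]$, there are an $\mathcal E$-hard code of $N$ words in $\mathbb R^M$ and an integer $r\ge1$ such that*
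$$N^r\le K,\qquad P\lesssim rM\le\max\{1,P/2\},\qquad\frac{r\mathcal E}M\gtrsim\min\{P,\log(eK/P)\}.$$

*Proof.* *Case 1: $P\le2^{25}\log K$.* Use the code $\{-1,1\}$ and
$$r=\max\big\{1,\min\{\lfloor P/2\rfloor,\lfloor\log_2K\rfloor\}\big\}.$$
Then $r\gtrsim P$, and all claims follow.

*Case 2: $P>2^{25}\log K$ and $K\le P^6$.* Let $M$ be the largest power of $4$ that is at most $P/256$, so that $M\ge2^{16}$ and $M>P/1024$. Take $r=1$ and $N=\min\{K,M^{3/2}\}\ge256M$. By Lemma C.1(b),
$$32\,\mathcal E/M=\min\{\log(K/M),\tfrac12\log M\}\gtrsim\log(eK/P).$$
Here we used $K/M\ge eK/P$ and $\log(eK/P)\le1+5\log P\lesssim\log M$.

*Case 3: $P>2^{25}\log K$ and $K>P^6$.* Let $M\ge2^{16}$ be the smallest power of $4$ satisfying
$$\frac{3P}{4M}\log M\le\log K.\tag{6}$$
The largest power of $4$ that is at most $P/2$ satisfies Eqn. (6), so $M\le P/2$. The value $2^{16}$ violates it. By minimality $M/4$ violates it too, and hence $(P/M)\log M>\frac13\log K$.

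Take $N=M^{3/2}$ and $r=\lfloor P/(2M)\rfloor\ge P/(4M)$. Eqn. (6) gives $N^r\le K$, and Lemma C.1(b) gives
$$\frac{r\mathcal E}M=\frac{r\log M}{64}\ge\frac{\log K}{768}\gtrsim\log(eK/P).\qquad∎$$

*Proof of Theorem 5.1.* Take the code and the integer $r$ from Lemma C.3, and put
$$S=\Big\lfloor\frac{\max\{1,n/2\}}{rM}\Big\rfloor\ge1.$$
Then $n/4\le SrM\le d-1$ and $S\lesssim n/P$. Moreover,
$$r^2\mathcal ES=(SrM)\cdot\frac{r\mathcal E}M\gtrsim n\eta.$$
With $X=PT/(n^2\eta)$, Lemma C.2 gives, for every integer $j\ge1$,
$$R^*(d,K,T)^2\gtrsim nT\eta\,\min\{j,\ 64^{-j}X\}.$$
If $X<128$, take $j=1$. Otherwise take $j=\lfloor\log_{128}X\rfloor$, so that $64^{-j}X\ge2^j\ge j$. In both cases the minimum is $\gtrsim\log(1+X)$. ∎

### C.3 Proof of Corollary 5.2

If $\rho\le1$, take $P=\min\{K,T\}$, $n=\sqrt{PT}\in[P,d]$ and $\eta=1$. Theorem 5.1 gives
$$R^*\gtrsim\sqrt{nT}=\min\{T,\ K^{1/4}T^{3/4}\}.$$

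If $\rho>1$, put $Y=\min\{K,\rho\}>1$ and take
$$n=d,\qquad P=\min\{d,K/\sqrt Y\},\qquad\eta=H/2.$$
This choice is admissible. Indeed, $P\ge\min\{d,\sqrt Y\}$ and $\log(eK/P)\ge1+\frac12\log Y$, while
$$\sqrt Y\ge1+\tfrac12\log Y\ge\tfrac12\log(e+Y).$$
Since $H\le2+\log\rho\le4\rho^{1/4}$, we also have
$$X=\frac{PT}{d^2\eta}=\frac2H\min\Big\{\frac Td,\frac\rho{\sqrt Y}\Big\}\ge\min\Big\{\frac T{dH},\frac{\rho^{1/4}}2\Big\}.$$

If $T\ge dH$, then $\log(1+X)\gtrsim J$, and Theorem 5.1 gives $R^*\gtrsim\sqrt{dTHJ}$. If $T<dH$, then $\log(1+X)\gtrsim T/(dH)$, and it gives $R^*\gtrsim T$.

This proves the corollary. Together with Corollary 4.4, it proves Theorem 2.1. ∎
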